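# On splitting a finite supremum in quadratic fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cambini, Carosi and Martein studied the supremum of a quadratic function divided by an affine one when the numerator is convex, concave, or a product of two affine functions. We ask whether every such ratio with finite supremum is a sum of ratios of these types, each with finite supremum. Suppose the denominator is coercive and the region is defined by finitely many convex polynomial inequalities. The answer is affirmative if the recession cone has dimension at most two, whereas every pointed polyhedral cone of higher dimension occurs in a counterexample. In all dimensions we characterize finiteness for indefinite numerators, and we show that an unattained finite supremum is determined by feasible parabolas. On convex semialgebraic regions the answer is affirmative for bounded ratios and, with a coercive denominator, for regions symmetric about their only recession direction. Entropy constraints can destroy the property even for bounded ratios.

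*Keywords:* Fractional Programming, Recession Cone, Convex Polynomial

*2020 Mathematics Subject Classification.* Primary 90C32; Secondary 90C26, 14P10.

## 1 Introduction

Consider the problem

$$\sup_{x\in X}\left[f(x)=\frac{q(x)}{\ell(x)}=\frac{x^TQx+a^Tx+a_0}{b^Tx+b_0}\right],\tag{1.1}$$

where $Q$ is symmetric, $X\subset\mathbb R^n$ is closed and unbounded, and $\ell>0$ on $X$. The difficult case is that of a recession direction $d$ with $d^TQd=0$. Cambini, Carosi and Martein [3] treat it for two classes: $Q$ semidefinite, and $q$ a product of two affine functions. For the first class they compare the component of $x$ orthogonal to $\operatorname{Ker}Q$ with $\sqrt{\|x\|}$.

Every numerator is a sum of members of these classes, so one may ask whether they account for every finite supremum. We say that $f$ **splits** on $X$ if $q=q_1+\dots+q_s$ as polynomials, where each $q_\nu$ is convex, concave or a product of two affine functions, and $\sup_X q_\nu/\ell<+\infty$.

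For regions defined by convex polynomial inequalities, with $\ell$ coercive on $X$, we determine which recession cones guarantee splitting: they are those of dimension at most two (Section 3). The proof rests on a necessary and sufficient condition for a finite supremum, valid on these regions for every $Q$. We also extend the formula of [3] for an unattained supremum to this setting (Section 2). Section 4 shows that the square root scale is sharp, and gives two splitting theorems for convex semialgebraic regions which may exceed it.

Our finiteness condition is modelled on that of Eaves [8] for quadratic programs over polyhedra. Conditions of a similar shape describe the feasible directions of the copositive cone [6]. Attainment under nonlinear convex constraints, without a denominator, is studied in [2, 11]. For quadratic ratios, Lara [10] obtains existence results by asymptotic analysis, and Nguyen, Sheu and Xia [14] treat one two-sided quadratic constraint. We allow any number of convex constraints, of any degree. The closest precedents for splitting are Diananda's decomposition of copositive forms in at most four variables [5], and the theorem of Mondal and Netzer [13] that the polynomials of given growth on a finite union of standard tentacles are spanned by monomials. To our knowledge, the splitting question for (1.1) has not been considered before.

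Unless otherwise stated, $X$ is convex and $R=\operatorname{Rec}X$. We pass to subsequences without relabelling. The letter $C$ denotes a positive constant that may change. We write $\alpha\asymp\beta$ when $\alpha/\beta$ stays between two positive constants, and $\alpha_k\gg\beta_k$ when $\alpha_k/\beta_k\to+\infty$.

## 2 On the supremum under convex polynomial constraints

Put $Q(x,y)=x^TQy$ and $Q(x)=Q(x,x)$. Coercivity of $\ell$ on $X$ amounts to

$$b^Td>0\quad\text{for every } d\in R\setminus\{0\}.\tag{A}$$

Under (A), the cone $R$ is pointed and $\ell\asymp1+\|x\|$ on $X$. Hence the supremum in (1.1) is finite if and only if $Q(x)\le C\ell(x)$ on $X$. A quadratic form with this property will be called **admissible**. A form which is negative on $R\setminus\{0\}$ is admissible [3, Theorem 3.1].

We begin with some properties of convex polynomials; compare [2].

**Lemma 2.1** *Let $g$ be a convex polynomial, $\gamma(x)=\nabla g(0)^Tx$ and $G=g-g(0)-\gamma$.*

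*i) The zero set $\Lambda$ of $G$ is a subspace, $G(x+z)=G(x)$ for $z\in\Lambda$, and $\operatorname{dist}(x,\Lambda)^2\le C(1+G(x))$.*

*ii) Suppose $t_k\to+\infty$, $w_k/\sqrt{t_k}\to w$ and $G(w_k)\le(\beta+o(1))t_k$. Then there is $c\in[0,\beta]$ such that $G(x+sw)=cs^2+O(s)$ as $s\to+\infty$, for every $x$. If $c=0$, then $w\in\Lambda$.*

**Proof.** The function $G$ is convex and nonnegative, and $G(0)=0$. Let $G_i$, $i\ge2$, be its homogeneous components. The polynomial $\sigma\mapsto G(\sigma x)$ maps $[0,1]$ into $[0,G(x)]$. By the equivalence of norms on polynomials of bounded degree,

$$|G_i(x)|\le C\,G(x).\tag{2.1}$$

i) By (2.1), the convex set $\Lambda$ is a union of lines through the origin, hence a subspace. A finite convex function which is constant on a line is constant on each parallel line [15, Section 8]. The $G_i$ have no common zero on the unit sphere of $\Lambda^\perp$. Thus (2.1) gives $\|x\|^2\le CG(x)$ for $x\in\Lambda^\perp$ with $\|x\|\ge1$.

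ii) By (2.1), $G_i(w_k)=O(t_k)$, so $G_i(w)=0$ for $i\ge3$. Hence $G(sw)=cs^2$ with $c\ge0$. If $c=0$, apply i).

Let $c>0$. Since $0\le G(x+sw)\le\frac12G(2x)+2cs^2$, we have

$$G(x+sw)=G(x)+sA(x)+s^2B(x)$$

with polynomials $A,B$ and $0\le B\le2c$. Therefore $B$ is constant and equals $c$. The right side is convex in $x$ for every real $s$, so $A$ is affine. Also $A(sw)=2cs$. Minimizing over $s$ gives $G(x)\ge A(x)^2/(4c)$. At $x=w_k$ this yields $\beta\ge c$. ■

**Definition 2.1** *The region $X$ is **parabolic** if $R$ is polyhedral and $\operatorname{dist}(x,R)\le C\sqrt{1+\|x\|}$ on $X$.*

**Proposition 2.1** *A region $X=\{x:g_j(x)\le0,\ j=1,\dots,m\}$ defined by convex polynomials is parabolic. With the notation of Lemma 2.1,*

$$R=\{d:\ d\in\Lambda_j,\ \gamma_j(d)\le0,\ j=1,\dots,m\}.$$

**Proof.** On $X$ we have $G_j+\gamma_j\le-g_j(0)$. Hence $\gamma_j(x)\le C$ and $\operatorname{dist}(x,\Lambda_j)\le C\sqrt{1+\|x\|}$. This shows that $R$ lies in the displayed cone. The reverse inclusion holds because $g_j(x+d)=g_j(x)+\gamma_j(d)$ for $d\in\Lambda_j$. Finally, the distance from a polyhedral cone is at most a constant times the largest violation of its defining inequalities (Hoffman [9]). ■

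The next lemma separates the scales of a feasible sequence. Its first step is a standard expansion, used systematically in [7].

**Lemma 2.2** *Let $X$ be parabolic, $x_k\in X$ and $t_k=\|x_k\|\to+\infty$. Along a subsequence,*

$$x_k=\sum_{i=1}^p\lambda_{ik}d_i+w_k,\tag{2.2}$$

*where $d_i\in R$, $w_k=O(\sqrt{t_k})$, $\lambda_{1k}/t_k\to1$ and $\lambda_{1k}\gg\dots\gg\lambda_{pk}\gg\sqrt{t_k}$.*

**Proof.** Let $e_1=\lim x_k/t_k$, and subtract from $x_k$ its orthogonal projection $\mu_{1k}e_1$. If the remainder is $O(\sqrt{t_k})$ along a subsequence, stop. Otherwise let $e_2$ be a limit direction of the remainder and repeat. The $e_i$ are orthonormal, so after $p\le n$ steps

$$x_k=\sum_i\mu_{ik}e_i+w_k,\qquad \mu_{1k}\gg\dots\gg\mu_{pk}\gg\sqrt{t_k},\qquad w_k=O(\sqrt{t_k}).$$

Describe $R$ by finitely many linear inequalities $\varphi\ge0$. For each of them $\varphi(x_k)\ge-C\sqrt{t_k}$. Hence the first nonzero number among $\varphi(e_1),\dots,\varphi(e_p)$, if there is one, is positive.

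Set $d_1=e_1$ and $d_i=e_i+M_id_{i-1}$, with $M_i$ large. By induction $\varphi(d_i)\ge0$, with equality only if $\varphi$ vanishes at $e_1,\dots,e_i$. Thus $d_i\in R$. Then (2.2) holds with $\lambda_{pk}=\mu_{pk}$ and $\lambda_{ik}=\mu_{ik}-M_{i+1}\mu_{i+1,k}$ for $i<p$. ■

**Theorem 2.1** *Let $X$ be parabolic and assume (A). The supremum in (1.1) is finite if and only if both of the following hold:*

*i) $Q(d)\le0$ for every $d\in R$;*

*ii) $\sup_{x\in X}Q(d,x)<+\infty$ for every $d\in R$ with $Q(d)=0$.*

**Proof.** Let $x\in X$ and $d\in R\setminus\{0\}$. As $s\to+\infty$, $f(x+sd)$ tends to $+\infty$ if $Q(d)>0$, and to $(2Q(d,x)+a^Td)/b^Td$ if $Q(d)=0$. This proves necessity.

Assume i) and ii), and take a feasible sequence (2.2) along which $f$ is bounded below. Let $j\in\{0,\dots,p\}$ be the largest index such that $Q$ vanishes on $\operatorname{span}\{d_1,\dots,d_j\}$. Put $h_k=x_k-\sum_{i\le j}\lambda_{ik}d_i$. Then $Q(d_i,x_k)=Q(d_i,h_k)$ for $i\le j$, and

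$$Q(x_k)=2\sum_{i\le j}\lambda_{ik}Q(d_i,x_k)+Q(h_k).$$

By ii), each term of the sum is at most $Ct_k$.

Suppose $j<p$, so that $h_k=\lambda_{j+1,k}(d_{j+1}+o(1))$. There are two possibilities.

- $Q(d_i,d_{j+1})\ne0$ for some $i\le j$. By ii) this number is negative. The $i$-th term is then negative and of order $\lambda_{ik}\lambda_{j+1,k}$, which dominates both $t_k$ and $Q(h_k)=O(\lambda_{j+1,k}^2)$.
- All these numbers vanish. Then $Q(d_{j+1})<0$, by i) and the choice of $j$. So $Q(h_k)$ is negative and of order $\lambda_{j+1,k}^2\gg t_k$.

In both cases $f(x_k)\to-\infty$, a contradiction. Hence $Q$ vanishes on $\operatorname{span}\{d_1,\dots,d_p\}$, and

$$Q(x_k)=2\sum_{i=1}^p\lambda_{ik}Q(d_i,x_k)+Q(w_k)\le Ct_k.\tag{2.3}$$

In particular, $f$ cannot tend to $+\infty$ along a feasible sequence. ■

Thus half-lines decide finiteness. The value of the supremum requires parabolas.

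**Theorem 2.2** *Let $X$ be defined by finitely many convex polynomial inequalities and assume (A). If the supremum in (1.1) is finite and not attained, then*

$$\sup_{x\in X}f(x)=\sup_{(x,w,d)}\frac{w^TQw+2d^TQx+a^Td}{b^Td}.\tag{2.4}$$

*The triples on the right are those with $d\in R\setminus\{0\}$, $Q(d)=Q(d,w)=0$, and $x+sw+s^2d\in X$ for all large $s$.*

**Proof.** The quotient in (2.4) is the limit of $f(x+sw+s^2d)$, so the right side does not exceed the left.

Conversely, a maximizing sequence is unbounded, and we may assume that it satisfies (2.2) and (2.3). Put $d=d_1$ and assume $w_k/\sqrt{t_k}\to w$. Divide the equality in (2.3) by $t_k$. All terms on its right are bounded above and their sum is bounded, so each is bounded. Consequently

$$Q(d_i,w_k)=Q(d_i,x_k)=O(t_k/\lambda_{ik})=o(\sqrt{t_k}),$$

and $Q(d_i,w)=0$ for every $i$. We may also assume $Q(d,x_k)\to\delta\in\mathbb R$. By ii) of Theorem 2.1, the terms with $i\ge2$ have nonpositive upper limit. Hence

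$$\sup_Xf\le\frac{Q(w)+2\delta+a^Td}{b^Td}.\tag{2.5}$$

Let $w'=w+M(d_1+\dots+d_p)$, so that $Q(w')=Q(w)$ and $Q(d,w')=0$. We claim that, for $M$ large, the parabola

$$x(s)=x+s\eta w'+s^2d$$

is eventually feasible for every $x\in X$ and $\eta\in(0,1)$.

Fix a constraint $g$ and put $\beta=-\gamma(d)\ge0$. Since all $d_i$ lie in $\Lambda$,

$$G(w_k)=G(x_k)\le-\gamma(x_k)-g(0)=(\beta+o(1))t_k.$$

Let $c\le\beta$ be given by ii) of Lemma 2.1. If $\beta>0$, then $g(x(s))=(c\eta^2-\beta)s^2+O(s)$ is eventually negative.

If $\beta=0$, then $w\in\Lambda$ and $g(x(s))=g(x)+s\eta\gamma(w')$, so it suffices to check that $\gamma(w')\le0$. All $\gamma(d_i)$ are nonpositive. If one of them is negative, take $M$ large. Otherwise $\gamma(w_k)=\gamma(x_k)\le C$, whence $\gamma(w')=\gamma(w)\le0$. This proves the claim.

The triples $(x_k,\eta w',d)$ are therefore allowed in (2.4). Letting $k\to\infty$ and $\eta\to1$, we obtain the right side of (2.5). ■

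The term $2d^TQx$ is absent from the formula of [3], because $Q(d)=0$ implies $Qd=0$ when $Q$ is semidefinite. For indefinite $Q$, both this term and $w^TQw$ are needed.

**Example 2.1** Let $X=\{(u,v,t):u^2\le t,\ v^2\le1\}$ and $f=(u^2+vt)/(t+1)$. The supremum is $2$, it is not attained, and it is the limit along $(s,1,s^2)$. Each of the two terms contributes $1$. The limit along any feasible half-line is at most $1$.

## 3 On splitting under convex polynomial constraints

Call a quadratic form **elementary** if it is semidefinite or has rank at most two. An indefinite form of rank two is a product of two linear forms. Under (A), every affine function divided by $\ell$ is bounded on $X$. Hence, under (A), $f$ splits if and only if $Q$ is a sum of admissible elementary forms.

**Theorem 3.1** *Let $X$ be parabolic with $\dim R\le2$, and assume (A). If $f$ has finite supremum, then it splits.*

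**Proof.** Let $V=\operatorname{span}R$, and call a linear form *small* if it vanishes on $V$. Small forms are $O(\sqrt\ell)$ on $X$, so a product of two of them is admissible with either sign. We may therefore change $Q$ by any sum of such products.

We also note the following fact.

(∗) *If a linear form $v$ is nonnegative on $R$, and $m$ is small and bounded above on $X$, then $vm$ is admissible.*

Indeed, $vm\le Cv\le C\ell$ where $v\ge0$, while both factors are $O(\sqrt\ell)$ where $v<0$.

Choose linear forms $v_i$ whose restrictions are coordinates on $V$. We may assume

$$Q=Q_0(v)+\sum_iv_im_i$$

with $m_i$ small. If $\dim V=1$, this form is already elementary. If $\dim V=2$, we distinguish cases by the rank of $Q_0$.

*Rank two.* Completing the square, we replace $Q$ by $Q_0(v_1+m_1',v_2+m_2')$ with $m_i'$ small. This form is elementary.

*Rank zero.* Let $e_1,e_2$ generate $R$, and choose $v_i$ with $v_i(e_j)=\delta_{ij}$. Then $m_i=2Q(e_i,\cdot)$ is bounded above on $X$ by Theorem 2.1. Both products $v_im_i$ are admissible by (∗).

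*Rank one.* Since $Q\le0$ on $R$, we may take $Q_0=-v_1^2$. For any choice of $v_2$, completing the square reduces $Q$ to

$$-u^2+v_2m_2,\qquad u=v_1-m_1/2.$$

Suppose $v_1(z)=0$ for some $z\in R\setminus\{0\}$. By (A) we may choose $v_2(x)=b^Tx$. Then $2Q(z,\cdot)=(b^Tz)m_2$, so $m_2$ is bounded above on $X$ and (∗) applies.

Otherwise write

$$Q=(\varepsilon v_2^2-u^2)+v_2(m_2-\varepsilon v_2).$$

For small $\varepsilon>0$, the first summand is negative on $R\setminus\{0\}$. The second is at most $m_2^2/(4\varepsilon)$. Both are admissible and elementary. ■

No pointed polyhedral cone of higher dimension guarantees splitting.

**Theorem 3.2** *Let $K\subset\mathbb R^r$ be a pointed polyhedral cone of dimension $r\ge3$. There is a region $X\subset\mathbb R^r\times\mathbb R^m$, for some $m$, with $\operatorname{Rec}X=K\times\{0\}$ and defined by linear inequalities and one convex quadratic inequality, on which some $f$ satisfying (A) has finite supremum and does not split.*

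**Proof.** Write $K=\{v:\varphi_j(v)\ge0,\ j=1,\dots,m\}$. Choose a linear form $\beta$ positive on $K\setminus\{0\}$. By John's theorem, the boundary of the ellipsoid of least volume containing the polytope $K\cap\{\beta=1\}$ meets this polytope in at least $r$ points. These points $z_1,\dots,z_N$ are vertices.

Choose coordinates $v=(\beta,v')$ in which the ellipsoid is $\{\beta=1,\ \|v'\|\le1\}$, and put $Q(v)=\|v'\|^2-\beta^2$. Then:

- $Q\le0$ on $K$, with equality only on the rays through the $z_i$;
- $Q(z_i,\cdot)\le0$ on $K$;
- $Q(z_i,z_j)<0$ for $i\ne j$.

Define

$$X=\{(v,u):\ Q(z_i,v)\le0\ \ (i\le N),\quad u_j\le\varphi_j(v)\ \ (j\le m),\quad \|u\|^2\le\beta(v)\}$$

and $f(v,u)=Q(v)/(\beta(v)+1)$. The recession cone is $K\times\{0\}$ and (A) holds. The supremum is finite by Proposition 2.1 and Theorem 2.1.

Suppose $Q=\sum_\nu Q_\nu$, with admissible forms $Q_\nu$ on $\mathbb R^{r+m}$. Identify $z_i$ with $(z_i,0)$. The numbers $Q_\nu(z_i)$ are nonpositive and add up to zero, so they vanish. By Theorem 2.1, each $Q_\nu(z_i,\cdot)$ is bounded above on $X$. These linear forms add up to zero on the hyperplane $H_i=\{Q(z_i,\cdot)=0\}$. Hence each is bounded on $X\cap H_i$.

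Consider the vectors $w=(v,u)\in H_i$ with $\|u\|<1$ and $u_j<\varphi_j(v)$ for all $j$. They form a nonempty open subset of $H_i$. For each of them $s^2z_i+sw\in X\cap H_i$ for large $s$, and therefore $Q_\nu(z_i,w)=0$. It follows that

$$Q_\nu(z_i,\cdot)=c_{\nu i}\,Q(z_i,\cdot)$$

for some scalars $c_{\nu i}$. Since $Q_\nu$ is symmetric and $Q(z_i,z_j)\ne0$ for $i\ne j$, the scalar $c_{\nu i}=c_\nu$ does not depend on $i$.

As $\sum c_\nu=1$, some $c_\nu$ is nonzero. For this $\nu$, the matrix $(Q_\nu(z_i,z_j))_{i,j\le3}$ has zero diagonal and nonzero off-diagonal entries. It is thus nonsingular and indefinite, and $Q_\nu$ is not elementary. ■

**Remark 3.1** The quadratic constraint cannot in general be omitted. Under (A), a form is admissible on a polyhedron exactly when it is nonpositive on $R$. Diananda [5] proved that a copositive form in at most four variables is the sum of a positive semidefinite form and a form with nonnegative coefficients. Hence every $f$ with finite supremum splits on a polyhedron satisfying (A) whose recession cone is simplicial of dimension at most four.

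## 4 On splitting over semialgebraic regions

Throughout this section $X$ has nonempty interior. We first show that the square root in Definition 2.1 cannot be replaced by a larger power, even when $R$ is a ray.

**Example 4.1** For an integer $m\ge2$, let

$$X=\{(x,y,t):x\ge0,\ y^2\le xt,\ x^m\le t\},\qquad f=\frac{y^2-xt}{t+2}.$$

The recession cone is the nonnegative $t$-axis, the distance from it is $O(t^{1/2+1/(2m)})$ as $t\to+\infty$, and $f\le0$. The numerator vanishes on the feasible surface

$$\Sigma=\{(s^2r^2,\ sr^{m+1},\ r^{2m}):|s|\le1,\ r\ge0\}.$$

If it is a sum of admissible forms $Q_\nu$, then each $|Q_\nu|$ is $O(r^{2m})$ on $\Sigma$ as $r\to+\infty$. Comparing the powers $r^{4m}$, $r^{3m+1}$ and $r^{2m+2}$ gives

$$Q_\nu=c_\nu(y^2-xt)+x(\alpha_\nu x+\beta_\nu y).$$

Some $c_\nu$ is nonzero. That form has determinant $-c_\nu^3/4$ and a zero diagonal entry, so it is not elementary. Thus $f$ does not split.

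Theorem 2.1 fails here too, since the form $y^2$ satisfies i) and ii) but is not admissible.

Two positive results survive. They use a description of expanding convex sets in the spirit of Schulz's normal form for smooth convex functions of finite type [16]. Related filtrations appear in [4].

Let $I$ be $[t_0,+\infty)$ or $(0,t_0]$, with $t_0>0$. Let $(S_t)_{t\in I}$ be an increasing family of bounded convex subsets of $\mathbb R^r$ with nonempty interior, and put $\|p\|_t=\sup_{S_t}|p|$. Assume that every nonzero affine function $u$ has an exponent $\theta(u)$ such that

$$\|u\|_t\asymp t^{\theta(u)}\quad\text{on }I.\tag{4.1}$$

Semialgebraic families satisfy (4.1), by Puiseux expansion.

The spaces $F_\alpha=\{u\text{ affine}:\|u\|_t=O(t^\alpha)\text{ on }I\}$ form a finite chain. Call affine coordinates $y_1,\dots,y_r$ **adapted** if every $F_\alpha$ is spanned by a subset of $\{y_0=1,y_1,\dots,y_r\}$. In such coordinates, put $\theta_i=\theta(y_i)$ and $B_t=\{y:|y_i|\le t^{\theta_i},\ i=1,\dots,r\}$.

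**Lemma 4.1** *Assume (4.1) and use adapted coordinates.*

*i) There are $\rho>0$ and points $c_t$ such that $c_t+\rho B_t\subset S_t\subset CB_t$ for all $t\in I$.*

*ii) If a monomial $y^\alpha$ occurs in a polynomial $p$, then $\|y^\alpha\|_t=O(\|p\|_t)$ on $I$.*

**Proof.** For $\xi\in\mathbb R^{r+1}$, put

$$h_t(\xi)=\Big\|\sum_{i=0}^r\xi_it^{-\theta_i}y_i\Big\|_t.$$

These norms satisfy $h_t(\xi)\le C\|\xi\|$. Hence the set $Z$ of all $\xi$ with $\liminf h_t(\xi)=0$, as $t$ tends to the open end of $I$, is a closed cone. Let $D_s\xi=(s^{\theta_i}\xi_i)_i$. For $0<s<1$, the inclusion $S_{st}\subset S_t$ gives $h_{st}(D_s\xi)\le h_t(\xi)$. Thus $D_sZ\subset Z$.

Suppose $0\ne\xi\in Z$, and let $\tau=\min\{\theta_i:\xi_i\ne0\}$. Then $\xi'=\lim_{s\to0}s^{-\tau}D_s\xi$ is a nonzero element of $Z$, supported on the indices with $\theta_i=\tau$. Since the coordinates are adapted, $\sum\xi_i'y_i$ has exponent $\tau$. So $h_t(\xi')\asymp1$, a contradiction. Hence $Z=\{0\}$. By compactness of the unit sphere, $h_t(\xi)\ge\kappa\|\xi\|$ on $I$ for some $\kappa>0$.

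Rescale $S_t$ by $y_i\mapsto t^{-\theta_i}y_i$. The resulting convex sets are uniformly bounded. Since $\xi_0$ is arbitrary, their width in every direction is at least $2\kappa$. The inradius of a convex body is at least a dimensional constant times its least width (Steinhagen's inequality). So the rescaled sets contain cubes of a fixed size, which proves i).

On polynomials of bounded degree, the supremum norms over the rescaled sets are therefore uniformly equivalent to the largest absolute value of a coefficient. This gives ii). ■

As in Section 4 of [3], the next theorem only requires the denominator to be positive.

**Theorem 4.1** *Let $X$ be convex and semialgebraic, with $\ell>0$ on $X$. If $f$ is bounded on $X$, then $q$ is a sum of products $uv$ of affine functions with each $uv/\ell$ bounded on $X$. In particular, $f$ splits.*

**Proof.** We may assume that $q$ is not constant. Let $N=\{z:z^T\nabla q\equiv0\}$, let $\pi:\mathbb R^n\to\mathbb R^n/N$ be the projection, and regard $q$ as a polynomial on the quotient. Put $\mu=\inf_X\ell$ and

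$$S_t=\pi(\{x\in X:\ell(x)\le t\}),\qquad t>\mu.$$

These sets are convex with nonempty interior, and $\|q\|_t\le Ct$.

Each $S_t$ is bounded. Otherwise it would contain the half-lines with some fixed direction issuing from all its interior points [15, Section 8]. The polynomial $q$ would be bounded, hence constant, on each of them, contrary to the definition of $N$.

Fix $t_0>\mu$. We obtain a chain $(F_\alpha)$ from $[t_0,+\infty)$ and, if $\mu=0$, a second chain from $(0,t_0]$. For any two chains of subspaces there is a basis such that every member of either chain is spanned by part of it.

We may include the constant $1$ in this basis. Indeed, all exponents are nonnegative, so $1$ lies in every nonzero member of the first chain and in no proper member of the second. Some basis element occurring in the expansion of $1$ has the same two properties, and we exchange it for $1$.

We now have coordinates adapted on each of the intervals. By Lemma 4.1, every monomial $y^\alpha$ of $q$ satisfies $\|y^\alpha\|_t\le Ct$ on them. Take $t=\ell(x)$ if $\mu=0$, and $t=\max\{t_0,\ell(x)\}$ if $\mu>0$. This gives $|y^\alpha|\le C\ell$ on $X$. Each monomial has degree at most two, so it is a product of two affine functions. ■

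Convexity is needed. The function of Example 4.1 is bounded on the semialgebraic set of points within distance one of $\Sigma$, and the argument given there shows that it does not split on this set.

For functions which are only bounded above, a weak symmetry is enough.

**Definition 4.1** *A unit vector $d\in R$ is an **axis** of $X$ if there are $x^0\in X$ and $\varepsilon>0$ such that*

$$x^0+\|x-x^0\|\,d-\varepsilon(x-x^0)\in X\quad\text{for every }x\in X.$$

**Theorem 4.2** *Let $X$ be convex and semialgebraic with an axis $d$, and assume (A).*

*i) If $Q(d)=0$, the supremum in (1.1) is finite if and only if $Q$ is the sum of a negative semidefinite form and of products $uv$ of linear forms with each $uv/\ell$ bounded on $X$.*

*ii) If $R$ is the ray spanned by $d$, every $f$ with finite supremum splits.*

**Proof.** i) Sufficiency is clear. For necessity, translate $x^0$ to the origin and put $S_t=\{x\in X:\ell(x)\le t\}$ for $t\ge t_0>\ell(0)$. Constants have the least exponent, so there are adapted coordinates which are linear. Order them so that $\theta_1\le\dots\le\theta_n$. They remain adapted when $y_i$ is replaced by a nonzero multiple of itself plus a combination of $y_1,\dots,y_{i-1}$.

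Such changes reduce $Q$ to a sum of terms $\pm y_i^2$ and $y_jy_k$ in pairwise disjoint variables. This is a known normal form [1, Theorem 4.5 and Remark 4.6], obtained as follows. Let $y_k$ be the last variable occurring in $Q$. If $y_k^2$ occurs, complete the square. Otherwise write $Q=y_km+Q'$, with $m$ and $Q'$ free of $y_k$, and replace the last variable $y_j$ occurring in $m$ by $m$. Write $Q'=y_jm'+Q''$ with $Q''$ free of $y_j$, and replace $y_k$ by $y_k+m'$. In either case, continue with the remaining variables.

By Lemma 4.1, $c_t+\rho B_t\subset X$, and by Definition 4.1, $\|c_t\|d-\varepsilon c_t\in X$. A convex combination gives

$$\frac{\|c_t\|d+\varepsilon\rho B_t}{1+\varepsilon}\subset X.$$

By (A), $\|c_t\|\le Mt$ for some $M\ge1$. Adding a nonnegative multiple of $d$ and dividing by $M$, we obtain $td+\rho'B_t\subset X$ for a fixed $\rho'>0$.

Consider a term $y_jy_k$ of the normal form, allowing $j=k$ for a positive square. Let $z_t$ have coordinates $y_j=\rho't^{\theta_j}$ and $y_k=\rho't^{\theta_k}$, and all others zero. Then $td\pm z_t\in X$. Since $Q(d)=0$,

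$$Q(td+z_t)+Q(td-z_t)=2\rho'^2t^{\theta_j+\theta_k},\qquad \ell(td+z_t)+\ell(td-z_t)=O(t).$$

Admissibility forces $\theta_j+\theta_k\le1$, and so $|y_jy_k|\le C\ell$ on $X$. The remaining terms are negative squares.

ii) Finiteness gives $Q(d)\le0$. By i) we may assume $Q(d)<0$, and the case $n=1$ is trivial. Diagonalize $Q$ as $-m^2+\sum_{i<n}\alpha_iu_i^2$, with $m(d)\ne0$ and $u_i(d)=0$. The forms $\alpha_iu_i^2-m^2/(n-1)$ are elementary and add up to $Q$. Each is negative at $d$, hence admissible. ■

### 4.1 Particular cases

**Corollary 4.1** *Let $X$ be the epigraph of an even, convex, semialgebraic function $g:\mathbb R^{n-1}\to\mathbb R$ with $g(u)/\|u\|\to+\infty$ as $\|u\|\to+\infty$. Under (A), every $f$ with finite supremum splits. The same holds for any convex semialgebraic region whose recession cone is a ray and which is invariant under the orthogonal reflection in a line parallel to that ray.*

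**Proof.** The first statement is a case of the second. Place the origin at a feasible point of the line, and let $d$ be the unit recession direction. If $x\in X$, then $2(d^Tx)d-x\in X$, and hence $2\|x\|d-x\in X$. Halving shows that $d$ is an axis with $\varepsilon=1/2$. Apply ii) of Theorem 4.2. ■

With entropy constraints, even a bounded function may fail to split.

**Example 4.2** Let $X\subset\mathbb R^5$ be the closed convex set given by

$$t\ge1,\qquad x_i\ge0,\qquad x_i\log x_i\le z_i\le x_i\log(t/x_i)\quad(i=1,2),$$

where both bounds are zero when $x_i=0$. Its points are

$$t=r^2,\qquad x_i=rs_i,\qquad z_i=r(s_i\log r+v_i),$$

with $r\ge1$, $0\le s_i\le1$ and $|v_i|\le-s_i\log s_i$. The function

$$f=\frac{x_1z_2-x_2z_1}{t}=s_1v_2-s_2v_1$$

is bounded, and (A) holds.

If $f$ split, all its summands would be bounded, because $f$ is bounded below. After diagonalizing the semidefinite ones, the numerator would be a sum of products $mm'$ of nonzero linear forms with $|mm'|\le Ct$ on $X$.

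Fix generic values of $s_i,v_i$ and let $r\to+\infty$. A nonzero linear form grows in absolute value at least like $r$. It grows at least like $r\log r$ unless it involves only $x_1,x_2$. Hence all the factors $m,m'$ would involve only $x_1,x_2$, which is impossible.

**Corollary 4.2** *Fix an o-minimal expansion of the real field. Theorem 4.1 remains true with "definable" in place of "semialgebraic" if and only if the expansion is polynomially bounded.*

**Proof.** Miller [12] proved the following dichotomy. If the expansion is polynomially bounded, every definable function of one variable which is not eventually zero is asymptotic to some $ct^\theta$. Otherwise the exponential function is definable. In the first case (4.1) holds for definable families, and this was the only use of semialgebraicity. In the second case Example 4.2 is definable. ■

**Remark 4.1** Theorems 3.1 and 3.2 classify recession cones. We have not characterized the individual regions with $\dim R\ge3$ on which every finite supremum splits. When (A) fails, our splitting results cover only bounded functions.
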